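\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ball}{\mathbb B}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Xs}{X_{\mathrm{shape}}}
\newcommand{\Xn}{X_{\mathrm{noise}}}
\newcommand{\Xc}{X^{c}_{\delta,k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The critical threshold of lattice denoising]{The critical threshold of lattice denoising\\ and sections of lattice cubes}
\author{Claude}
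\date{Autonomous unpublished manuscript}

\begin{abstract}
The Refined Characteristic Lattice Algorithm (RCLA) reduces and denoises a point cloud by keeping the grid cubes of side $\delta$ that contain at least $k$ points. We ask how large $k$ can be before the algorithm tears holes in a $d$-dimensional shape in $\R^m$.

The answer comes from a new inequality for sections of cubes. We prove that the largest section of a unit lattice cube by any given $d$-dimensional affine subspace has volume at least $2^{-(m-d)/2}$, and that this is sharp whenever $d\ge m/2$. For every densely sampled closed analytic manifold, the best constant in this inequality is the critical value of the normalized threshold. Below it, the bottleneck error of RCLA is $O(\delta)$ in every position of the shape. Above it, the error is at least of order $\sqrt\delta$ in some positions. For hypersurfaces without flat points, in any dimension, the worst error over grid offsets passes from $O(\delta)$ to order $\sqrt\delta$ at the threshold $1/\sqrt2$, and stays away from zero above the threshold $1$.
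\end{abstract}

\keywords{Topological data analysis, Persistent homology, Denoising, Stability theorem, Sections of the cube, Poisson point process}
\subjclass[2020]{Primary: 55N31, 52A40. Secondary: 52C07, 62R40.}

\maketitle

\section{Introduction}\label{Intro}

Persistent homology describes the shape of a point cloud by its barcodes \cite{EH}. Large and noisy clouds are usually thinned and cleaned before these are computed. Choi, Oh, Park and Yang \cite{COPY}, building on \cite{COPYY}, do both with the Refined Characteristic Lattice Algorithm (RCLA). It divides $\R^m$ into cubes of side $\delta$ and returns one point for each cube that holds at least $k$ data points. Their stability theorem bounds the bottleneck error by $\sqrt m\,\delta$ on the event that no cube of pure noise is kept and no cube containing a shape point is discarded. Their rule for $k$ takes the smallest value that controls the first kind of mistake.

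This leaves the opposite question: \emph{how large may $k$ be?} A curve or a surface clips the corners of many cubes, so a substantial threshold will discard cubes that contain shape points. This is harmless as long as some nearby cube survives. The issue does not arise when points are counted in balls around the data, as in the cleaning step of \cite{BRSSW}, since all small balls centered on a manifold capture nearly the same volume. It also differs from the thresholding of voxels for solid regions \cite{Heiss}, where the interior voxels are full.

At the scale of the grid, a smooth shape looks flat. We are therefore led to a geometric problem: given a $d$-dimensional affine subspace of $\R^m$, how large a section must it cut from \emph{some} cube of the unit lattice? Sections through the center of a single cube are well studied. Their volume is at least $1$ by a theorem of Vaaler \cite{Vaaler} and at most $2^{(m-d)/2}$ by theorems of Ball \cite{Ball86,Ball89}. Ball's bound is sharp for $d\ge m/2$; for the maximum in the other cases, see \cite{Ball89,IT} and the recent preprint \cite{Ky}. K\"onig and Rudelson \cite{KR} bound from below the sections at distance at most $1/2$ from the center, by $1/17$ for hyperplanes and by a constant depending on the codimension in general. However, an affine subspace may be at distance $\sqrt{m-d}/2$ from every cube center. Even in the plane, the distance condition alone guarantees no more than $\sqrt2-1$. One can also estimate the average section by counting cubes, as in \cite{BF,TV}, but for hyperplanes the average can be of order $1/\sqrt m$. To our knowledge, the sharp bound has not been considered.

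Write $\kappa(m,d)$ for the best constant in this problem. We normalize the threshold as
\[
\theta=\frac{k-(\text{mean number of noise points in a cube})}{\text{mean number of shape points on a piece of volume }\delta^d}.
\]
Our results are the following.
\begin{enumerate}
\item We prove that $\kappa(m,d)\ge 2^{-(m-d)/2}$, with equality for all $d\ge m/2$, and we find all extremal subspaces. The constant is the reciprocal of Ball's. Together with the elementary value $\kappa(m,1)=1/\sqrt m$, this covers all curves, all hypersurfaces, and all shapes in dimension $m\le4$ (Section~\ref{Sections}).
\item We prove a stability theorem that allows shape points to be discarded. For a densely sampled closed analytic manifold and $0<\theta<\kappa(m,d)$, the error of RCLA is $O(\delta)$ in all homological degrees (Section~\ref{Stability}).
\item We show that this range is sharp for every such manifold. If $\theta>\kappa(m,d)$, a rotated copy has error at least $c\sqrt\delta$ for a positive proportion of grid offsets (Section~\ref{Failure}). The same constant determines how much arbitrarily placed noise RCLA can remove (Section~\ref{Arbitrary}).
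\item For closed hypersurfaces we find three regimes, separated by $\theta=1/\sqrt2$ and $\theta=1$. These values depend on neither the shape nor the dimension (Section~\ref{Hypersurfaces}).
\end{enumerate}
Items (2) and (3) hold for all $1\le d<m$. For $1<d<m/2$ we give upper and lower bounds for $\kappa(m,d)$ but do not determine its value.

Section~\ref{Preliminaries} collects the facts that we use. Section~\ref{Main} contains the section theorem and its consequences for RCLA. Section~\ref{Examples} gives examples, Section~\ref{Hypersurfaces} treats hypersurfaces, and Section~\ref{Conclusion} concludes.

\section{Preliminaries}\label{Preliminaries}

For $Y\subset\R^m$, let $Y_\varepsilon$ be its closed $\varepsilon$-neighborhood. For finite $Y$, the \emph{Vietoris--Rips complex} $VR_\varepsilon(Y)$ consists of the subsets of diameter at most $2\varepsilon$. Homology is taken over a fixed field, and $B_n(Y)$ is the barcode of this filtration in degree $n$. We write $d_B$ for the bottleneck distance and $d_H$ for the Hausdorff distance.

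\begin{proposition}[\cite{CCGMO}]\label{PropStab}
For nonempty finite sets $X,Y\subset\R^m$ and all $n\ge0$,
\[
d_B(B_n(X),B_n(Y))\le d_H(X,Y).
\]
\end{proposition}

The \emph{\v Cech complex} $\check C_\varepsilon(Y)$ is the nerve of the closed $\varepsilon$-balls centered in $Y$. It satisfies
\begin{equation}\label{eq:cech}
\check C_\varepsilon(Y)\subseteq VR_\varepsilon(Y)\subseteq\check C_{2\varepsilon}(Y).
\end{equation}
By the persistent nerve lemma \cite{CO}, there are isomorphisms $H_n(\check C_\varepsilon(Y))\cong H_n(Y_\varepsilon)$ that commute with the maps induced by increasing $\varepsilon$.

A \emph{$d$-flat} is a $d$-dimensional affine subspace. The \emph{lattice cubes} are the sets $Q_z=z+[-\frac12,\frac12)^m$ with $z\in\Z^m$.

\begin{proposition}[\cite{Vaaler}]\label{PropVaaler}
Every $d$-flat $H$ through the origin satisfies $\vol_d(H\cap Q_0)\ge1$.
\end{proposition}

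Put $\Theta=\sum_{n\in\Z}e^{-\pi n^2}$. Poisson summation gives
\begin{equation}\label{eq:theta}
\sum_{n\in\Z}e^{-\pi(n-x)^2}=\sum_{n\in\Z}e^{-\pi n^2}\cos(2\pi nx)\le\Theta\qquad(x\in\R).
\end{equation}
Since $\Theta\le1+2e^{-\pi}/(1-e^{-3\pi})<1.087$ and $e^{\pi/12}<1.3$, we have
\begin{equation}\label{eq:gamma}
\gamma:=\Theta\,e^{\pi/12}<1.4131<\sqrt2 .
\end{equation}

Finally, $\Ball_R$ is the ball of radius $R$ about the origin of $\R^d$, and the \emph{upper mean} of a bounded measurable function $f$ on $\R^d$ is
\[
\Av f=\limsup_{R\to\infty}\frac1{\vol_d(\Ball_R)}\int_{\Ball_R}f(y)\,dy .
\]

\section{The Critical Threshold of RCLA}\label{Main}

\subsection{\bf RCLA and its threshold}\label{Model}

Let $1\le d<m$. The \emph{grid} with side $\delta>0$ and offset $\omega\in[0,1)^m$ consists of the cubes $\delta(\omega+Q_z)$. Given a point cloud $X$ and an integer $k\ge1$, RCLA \emph{keeps} a grid cube $C$ if $|C\cap X|\ge k$ and \emph{discards} it otherwise. As in \cite{COPY}, the set of centers of the kept cubes is denoted by $\Xc$.

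Throughout, $M\subset\R^m$ is a compact, connected, orientable, real-analytic $d$-dimensional submanifold without boundary. The data are $X=\Xs\cup\Xn$. Here $\Xs$ is a Poisson process on $M$ with constant intensity $\rho$ with respect to $\vol_d$. The noise $\Xn$ is an independent homogeneous Poisson process of intensity $\lambda\ge0$ on a union $\mathcal D$ of grid cubes, which contains $M$ and lies in a fixed bounded set. We fix $\theta>0$ and put
\[
N=\rho\delta^d,\qquad \mu=\lambda\delta^m,\qquad k=\lceil\mu+\theta N\rceil .
\]
The intensities may depend on $\delta$, and we assume that the sample is dense in the sense that
\begin{equation}\label{eq:dense}
\frac{N^2}{(N+\mu)\log(1/\delta)}\longrightarrow\infty\qquad\text{as }\delta\to0 .
\end{equation}
For a bounded noise ratio $\lambda/\rho$, this says that $N/\log(1/\delta)\to\infty$. A statement holds \emph{with high probability} if its probability tends to $1$ as $\delta\to0$, uniformly over the offsets considered. We study the errors
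\[
\mathcal E_n=d_B\bigl(B_n(\Xs),B_n(\Xc)\bigr).
\]

\begin{definition}
For a $d$-flat $H\subset\R^m$, let
\[
A(H)=\sup_{z\in\Z^m}\vol_d(H\cap Q_z).
\]
The \emph{critical threshold} $\kappa(m,d)$ is the infimum of $A(H)$ over all $d$-flats in $\R^m$.
\end{definition}

\subsection{\bf Section theorem for lattice cubes}\label{Sections}

We bound $A(H)$ from below by a weighted average of the sections, with Gaussian weights that are corrected for parallel families of walls. The ingredients have familiar sources. The function $e^{-\pi|x|^2}$ is Vaaler's comparison density \cite{Vaaler}, and Gaussian sums over lattices are used in the manner of Banaszczyk \cite{Ban}. The second moments of rounding errors are standard in quantization theory \cite{GN}, and the Cauchy--Binet weights in Lemma~\ref{LemUpper} are those used for the rank-one Brascamp--Lieb inequality \cite{Ball89,Barthe}.

Parametrize $H$ isometrically by $x(y)=b+Vy$, $y\in\R^d$. The rows $v_1,\dots,v_m\in\R^d$ of $V$ satisfy $\sum_iv_iv_i^{\top}=I$. If $v_i=0$, then $x_i$ is constant on $H$, and deleting this coordinate does not change $A(H)$. For the next two lemmas we therefore assume that all rows are nonzero, and we allow $m=d$.

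Divide $\{1,\dots,m\}$ into \emph{classes} $J$, putting two indices in the same class when their rows are parallel. For each class choose a unit vector $u_J$ and write $v_i=a_iu_J$ for $i\in J$. A subscript $J$ on a vector of $\R^m$ denotes its block of coordinates in $\R^J$. Define
\[
c_J=|a_J|^2,\qquad \beta_J=\frac{\sum_{i\in J}|a_i|}{|a_J|}\le\sqrt{|J|},\qquad s=\sum_J(1-c_J)|J| .
\]
Then $\sum_Jc_Ju_Ju_J^\top=I$. Hence $0<c_J\le1$ and $\sum_Jc_J=d$.

The block $x_J(y)=b_J+\ip{u_J}{y}a_J$ moves on a line $\ell_J\subset\R^J$. For $\zeta\in\Z^J$, let $r_J(\zeta)$ be its distance to $\ell_J$, and let $t_J(\zeta)$ be the parameter of the nearest point, so that
\begin{equation}\label{eq:pyth}
|\zeta-b_J-ta_J|^2=r_J(\zeta)^2+c_J\bigl(t-t_J(\zeta)\bigr)^2\qquad(t\in\R).
\end{equation}
Let $Z_J$ be the set of $\zeta\in\Z^J$ whose lattice cube meets $\ell_J$ in a segment of positive length, and let $Z=\prod_JZ_J\subset\Z^m$. Define $z(y)$ by $x(y)\in Q_{z(y)}$. Then $z(y)\in Z$ for almost every $y$. Our weights are
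\begin{align*}
G(z,y)&=\exp\Bigl(-\pi|z-x(y)|^2+\pi\sum_Jc_Jr_J(z_J)^2\Bigr),\\
g(z)&=\int_{\R^d}G(z,y)\,dy=\exp\Bigl(-\pi\dist(z,H)^2+\pi\sum_Jc_Jr_J(z_J)^2\Bigr).
\end{align*}

\begin{lemma}\label{LemLower}
We have $\Av g(z(\cdot))\ge e^{-\pi s/12}$.
\end{lemma}

\begin{proof}
Let $\xi=z(y)-x(y)$ be the rounding error. By the Pythagorean theorem,
\[
\dist(z(y),H)^2=|\xi|^2-\Bigl|\sum_J\ip{a_J}{\xi_J}u_J\Bigr|^2,\qquad
c_Jr_J(z_J(y))^2=c_J|\xi_J|^2-\ip{a_J}{\xi_J}^2 .
\]
The terms $\ip{a_J}{\xi_J}^2$ cancel in the exponent of $g$, and we obtain
\begin{equation}\label{eq:cancel}
-\frac1\pi\log g(z(y))=\sum_J(1-c_J)|\xi_J|^2-\sum_{J\ne J'}\ip{u_J}{u_{J'}}\ip{a_J}{\xi_J}\ip{a_{J'}}{\xi_{J'}} .
\end{equation}
Each $\xi_i$ is a $1$-periodic sawtooth function of $\ip{v_i}{y}$, with mean $0$ and mean square $1/12$. Thus the average of $\xi_i^2$ over $\Ball_R$ tends to $1/12$. If $i$ and $i'$ lie in different classes, then $\ip{v_i}{y}$ and $\ip{v_{i'}}{y}$ are two members of a linear coordinate system on $\R^d$, so the average of $\xi_i\xi_{i'}$ tends to $0$. The average of \eqref{eq:cancel} therefore tends to $s/12$. Jensen's inequality completes the proof.
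\end{proof}

\begin{lemma}\label{LemUpper}
We have $\Av\sum_{z\in Z}G(z,\cdot)\le\Theta^s\prod_J\beta_J^{c_J}$.
\end{lemma}

\begin{proof}
Put $f_J(t)=\sum_{\zeta\in Z_J}e^{-\pi c_J(t-t_J(\zeta))^2}$. By \eqref{eq:pyth},
\[
\sum_{z\in Z}G(z,y)=\prod_J\sum_{\zeta\in Z_J}\Bigl(e^{-\pi|\zeta-x_J(y)|^2}\Bigr)^{1-c_J}\Bigl(e^{-\pi c_J(\ip{u_J}{y}-t_J(\zeta))^2}\Bigr)^{c_J}.
\]
By \eqref{eq:theta}, the sum of $e^{-\pi|\zeta-x_J(y)|^2}$ over $\Z^J$ is at most $\Theta^{|J|}$. H\"older's inequality in each factor gives
\begin{equation}\label{eq:holder}
\sum_{z\in Z}G(z,y)\le\Theta^s\prod_Jf_J(\ip{u_J}{y})^{c_J}.
\end{equation}

We next estimate $f_J$. The point $b_J+ta_J$ changes cube only when $t$ belongs to one of $|J|$ arithmetic progressions, of total density $\sum_{i\in J}|a_i|=\beta_J\sqrt{c_J}$. By \eqref{eq:pyth}, $t_J(\zeta)$ is within a bounded distance of the times spent in the cube of $\zeta$. Hence there is a constant $K$ such that every interval $T$ contains $t_J(\zeta)$ for at most $\sqrt{c_J}\,(\beta_J|T|+K)$ labels $\zeta\in Z_J$. It follows that $f_J$ is bounded and that
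\[
\int_Tf_J=\int_\R e^{-\pi c_Jt^2}\,\#\{\zeta\in Z_J:t_J(\zeta)\in T-t\}\,dt\le\beta_J|T|+K .
\]

Call a set $S$ of $d$ classes a \emph{basis} if $(u_J)_{J\in S}$ is a basis of $\R^d$, and put $F_S(y)=\prod_{J\in S}f_J(\ip{u_J}{y})$. Tile $\R^d$ by parallelepipeds on which each $\ip{u_J}{y}$, $J\in S$, runs through an interval of length $L$. The average of $F_S$ over each tile is at most $\prod_{J\in S}(\beta_J+K/L)$. As $L$ is arbitrary,
\[
\Av F_S\le\prod_{J\in S}\beta_J .
\]

Finally, let $p_S=\det\bigl((\sqrt{c_J}\,u_J)_{J\in S}\bigr)^2$. The Cauchy--Binet formula gives
\[
\sum_Sp_S=1,\qquad \sum_{S\not\ni J}p_S=\det(I-c_Ju_Ju_J^\top)=1-c_J .
\]
Thus $\sum_{S\ni J}p_S=c_J$, and the product in \eqref{eq:holder} equals $\prod_SF_S^{p_S}$. By H\"older's inequality, its upper mean is at most $\prod_S(\Av F_S)^{p_S}\le\prod_J\beta_J^{c_J}$.
\end{proof}

\begin{theorem}\label{ThmSection}
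Every $d$-flat $H\subset\R^m$ satisfies
\[
A(H)\ge2^{-(m-d)/2}.
\]
Equality holds if and only if $d\ge m/2$ and, up to permutations and sign changes of the coordinates and translation by $\Z^m$,
\begin{equation}\label{eq:extremal}
H=\bigl\{x\in\R^m: x_{2j}-x_{2j-1}=\tfrac12\ \text{ for }j=1,\dots,m-d\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that all rows of $V$ are nonzero. Let $Z(R)$ be the set of labels in $Z$ that $z(\cdot)$ takes on $\Ball_R$. Each label is taken on a set of volume at most $A(H)$, so
\[
\int_{\Ball_R}g(z(y))\,dy\le A(H)\sum_{z\in Z(R)}g(z).
\]
We have $G(z,y)=g(z)e^{-\pi|y-y_z|^2}$, where $x(y_z)$ is the point of $H$ nearest to $z$. For $z\in Z(R)$, the point $y_z$ lies in $\Ball_{R+\sqrt m}$. Hence, for every $L>0$,
\[
\Bigl(\int_{\Ball_L}e^{-\pi|y|^2}dy\Bigr)\sum_{z\in Z(R)}g(z)\le\int_{\Ball_{R+\sqrt m+L}}\sum_{z\in Z}G(z,y)\,dy .
\]
Divide by $\vol_d(\Ball_R)$, let $R\to\infty$, and then let $L\to\infty$. Lemmas~\ref{LemLower} and~\ref{LemUpper} yield
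\begin{equation}\label{eq:refined}
A(H)\ge\gamma^{-s}\prod_J\beta_J^{-c_J}.
\end{equation}
Now $\gamma<\sqrt2$ by \eqref{eq:gamma}, and $\beta_J\le\sqrt{|J|}\le(\sqrt2)^{|J|-1}$. Moreover,
\[
s+\sum_Jc_J(|J|-1)=\sum_J(|J|-c_J)=m-d .
\]
This proves the inequality. If some rows vanish, deleting them lowers $m$, and the inequality is strict.

Suppose that equality holds. Then no row vanishes, $s=0$, and $\beta_J=(\sqrt2)^{|J|-1}$ for every $J$. From $s=0$ we get $c_J=1$ for every $J$. So there are exactly $d$ classes, $H=\prod_J\ell_J$, and $A(H)=\prod_JA(\ell_J)$. The condition on $\beta_J$ forces $|J|\le2$, and it forces $\ell_J$ to have slope $\pm1$ when $|J|=2$. There are $m-d$ classes of size two, so $d\ge m/2$. A line of slope $\pm1$ whose intercept has fractional part $\alpha$ cuts chords of lengths $\sqrt2\,\alpha$ and $\sqrt2\,(1-\alpha)$. Equality thus holds precisely when $\alpha=1/2$ for each of these lines, which is \eqref{eq:extremal}.
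\end{proof}

Write $m=m_1+\dots+m_d$ with positive integers that differ by at most one, and put $W(m,d)=\sqrt{m_1\cdots m_d}$. The second lower bound below is the classical count of cells by their vertices; compare \cite{TV}.

\begin{theorem}\label{ThmKappa}
For all $1\le d<m$,
\[
\max\Bigl\{2^{-(m-d)/2},\ \tbinom md^{-1/2}\Bigr\}\le\kappa(m,d)\le\frac1{W(m,d)} .
\]
In particular, $\kappa(m,d)=2^{-(m-d)/2}$ for $d\ge m/2$, and $\kappa(m,1)=1/\sqrt m$.
\end{theorem}

\begin{proof}
The line $t\mapsto(t+\frac1r,t+\frac2r,\dots,t+\frac rr)$ in $\R^r$ has speed $\sqrt r$ and changes cube at time intervals $1/r$. All its chords have length $1/\sqrt r$. The product of these lines for $r=m_1,\dots,m_d$ proves the upper bound.

The first lower bound is Theorem~\ref{ThmSection}. For the second, the walls of the lattice cubes form a hyperplane arrangement in the parameter space $\R^d$, whose cells have diameter at most $\sqrt m$. Consider the full-dimensional cells that meet $\Ball_R$. A small generic translation of each hyperplane destroys none of them, and it ensures that exactly $d$ hyperplanes pass through each vertex. For a generic linear function, each cell then has one lowest vertex, and distinct cells have distinct lowest vertices. If $V_P$ is the submatrix formed by a set $P$ of $d$ rows, the corresponding vertices have density $|\det V_P|$. So the number of cells is at most $(1+o(1))\vol_d(\Ball_R)\sum_P|\det V_P|$. Since their closures cover $\Ball_R$,
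\[
\frac1{A(H)}\le\sum_P|\det V_P|\le\binom md^{1/2},
\]
by the Cauchy--Schwarz inequality and the identity $\sum_P(\det V_P)^2=1$.

Finally, $W(m,1)=\sqrt m$, and $W(m,d)=2^{(m-d)/2}$ for $d\ge m/2$.
\end{proof}

\subsection{\bf Stability theorem below the critical threshold}\label{Stability}

The \emph{weight} of a grid cube $C$ is $w(C)=\delta^{-d}\vol_d(M\cap C)$. By compactness of $M$, the weights are bounded uniformly in $\delta$ and $\omega$.

\begin{lemma}\label{LemCounts}
Fix $0<\eta<\theta$. With high probability, the following statements hold.
\begin{enumerate}
\item Every cube with $w(C)\ge\theta+\eta$ is kept, and every cube with $w(C)\le\theta-\eta$ is discarded. In particular, $\Xc\subset M_{\sqrt m\,\delta/2}$.
\item Every cube with $w(C)\ge\eta$ contains a shape point.
\item $d_H(\Xs,M)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Poisson variable of mean $a$ deviates from $a$ by at least $t$ with probability at most $2\exp(-t^2/(2(a+t)))$. The shape count and the noise count of a cube in $\mathcal D$ have means $w(C)N$ and $\mu$. Take $t=\eta N/2$. By \eqref{eq:dense} and a union bound over $O(\delta^{-m})$ cubes, with high probability all counts differ from their means by less than $\eta N/2$. This gives (1) and (2).

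Cover $M$ by $O(\delta^{-d})$ balls of radius $\delta/2$ centered on $M$. Each of them misses $\Xs$ with probability at most $e^{-cN}$, where $c>0$ depends only on $M$. Another union bound gives (3).
\end{proof}

The next lemma passes from flats to $M$. Some care is needed where $M$ is tangent to a wall of the grid, since there it may cross the wall and divide its volume between two layers of cubes. This is the only place where analyticity is used.

\begin{lemma}\label{LemBlowup}
Consider grids with sides $\delta_j\to0$ and arbitrary offsets, and points $p_j\to p$ in $M$. Let $o_j$ be the center of the cube containing $p_j$, and suppose that $(p_j-o_j)/\delta_j\to b$. If $0<\theta'<A(b+T_pM)$, then there is $R$ such that, for infinitely many $j$, some cube of weight greater than $\theta'$ has its center within $R\delta_j$ of $p_j$.
\end{lemma}

\begin{proof}
Let $\psi$ be an analytic chart of $M$, defined on a ball in $\R^d$, such that $\psi(0)=p$ and $V=D\psi(0)$ has orthonormal columns. Write $p_j=\psi(q_j)$ and
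\[
\Phi_j(y)=\frac{\psi(q_j+\delta_jy)-o_j}{\delta_j}.
\]
This rescaling turns the grid cubes into lattice cubes, and $\Phi_j(y)\to b+Vy$ in $C^1$ on compact sets. Let $v_i$ be the rows of $V$.

We first treat the coordinates with $v_i=0$. If $\psi_i$ is constant, then so is $\Phi_{j,i}$, and we put $P_i=1$. Otherwise, some derivative of $\psi_i$ of an order $r\ge1$ is nonzero at $0$. Let $P_{j,i}$ be the Taylor polynomial of degree $r$ of $\Phi_{j,i}-b_i$ at $y=0$. For large $j$, its largest coefficient in absolute value satisfies $\|P_{j,i}\|\ge c\delta_j^{r-1}$, while the remainder is $O(\delta_j^r)$ on compact sets. Along a subsequence, $(\Phi_{j,i}-b_i)/\|P_{j,i}\|$ therefore converges locally uniformly to a nonzero polynomial $P_i$. On a closed ball where $P_i$ has no zero, $\Phi_{j,i}-b_i$ has constant sign for large $j$ and tends to zero. In both cases, the values of $\Phi_{j,i}$ on such a ball eventually lie in a single interval $[n-\frac12,n+\frac12)$ with $n\in\Z$.

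Let $P$ be the product of these polynomials $P_i$. It has no zero far out in a narrow cone where its leading homogeneous part does not vanish. So there are arbitrarily large closed balls on which $P$ has no zero.

We now treat the other coordinates. Since $\theta'<A(b+T_pM)$, there are $z\in\Z^m$, a compact set $K\subset\R^d$ of volume greater than $\theta'$, and $\varepsilon>0$ such that
\[
|b_i+\ip{v_i}{y}-z_i|\le\tfrac12-2\varepsilon\qquad\text{whenever }y\in K\text{ and }v_i\ne0 .
\]
The set $\Lambda=\{y:\dist(Vy,\Z^m)<\varepsilon\}$ meets every ball of some fixed radius. Indeed, the torus $\R^m/\Z^m$ is compact, so there are $y_1,\dots,y_l$ such that each $y\in\R^d$ satisfies $y-y_h\in\Lambda$ for some $h$. We can thus choose $y_0\in\Lambda$ such that $K+y_0$ lies in a closed ball where $P$ has no zero.

For large $j$ in the subsequence, $\Phi_j(K+y_0)$ lies in a single lattice cube, at a bounded distance from the origin. The maps $\Phi_j$ are injective and their Jacobians tend to $1$, so the volume of this set tends to $\vol_d(K)>\theta'$.
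\end{proof}

\begin{theorem}\label{ThmStability}
Let $0<\theta<\kappa(m,d)$. There is a constant $L=L(M,\theta)$ such that, with high probability,
\[
d_B\bigl(B_n(\Xs),B_n(\Xc)\bigr)\le L\delta\qquad\text{for all }n\ge0 .
\]
In particular, this holds whenever $0<\theta<2^{-(m-d)/2}$.
\end{theorem}

\begin{proof}
Choose $0<\eta<\theta$ with $\theta'=\theta+\eta<\kappa(m,d)$. We claim that there is $R$ such that, for all small $\delta$ and all offsets, every point of $M$ is within $R\delta$ of the center of a cube of weight greater than $\theta'$. Otherwise, there are grids with $\delta_j\to0$ and points $p_j\in M$ with no such center within $j\delta_j$. Along a subsequence, both $p_j$ and $(p_j-o_j)/\delta_j$ converge. Since $A(H)>\theta'$ for every $d$-flat $H$, this contradicts Lemma~\ref{LemBlowup}.

By the claim and Lemma~\ref{LemCounts}, with high probability
\[
M\subset(\Xc)_{R\delta},\qquad \Xc\subset M_{\sqrt m\,\delta/2},\qquad d_H(\Xs,M)\le\delta .
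\]
Thus $d_H(\Xs,\Xc)\le(R+\sqrt m+1)\delta$, and Proposition~\ref{PropStab} applies.
\end{proof}

\subsection{\bf Failure above the critical threshold}\label{Failure}

We first check that a hole in the output is always visible in the barcode. Fix $\tau>0$ such that the nearest-point projection $\operatorname{pr}\colon M_\tau\to M$ is well defined and continuous.

\begin{lemma}\label{LemHole}
Let $0<h\le\tau/13$. Let $X\subset M$ and $Y\subset M_h$ be finite, with $d_H(X,M)\le h/2$. If some point of $M$ is at distance at least $6h$ from every point of $Y$, then
\[
d_B(B_d(X),B_d(Y))\ge h/2 .
\]
\end{lemma}

\begin{proof}
We have $M\subset X_{h/2}\subset X_\tau\subset M_\tau$, and $M_\tau$ retracts onto $M$. Hence the fundamental class of $M$ has nonzero image in $H_d(X_\tau)$. By \eqref{eq:cech}, $B_d(X)$ has a bar containing $[h/2,\tau/2]$.

Let $U=\{x\in M:\dist(x,Y)<6h\}$. This is a proper open subset of a connected $d$-manifold, so $H_d(U)=0$. For $x\in Y_{2h}$ we have $|x-\operatorname{pr}(x)|\le3h$. The segment from $x$ to $\operatorname{pr}(x)$ therefore lies in $Y_{5h}$ and ends in $U$. So the inclusion $Y_{2h}\subset Y_{6h}$ factors through $U$ up to homotopy, and it is zero on $H_d$. By \eqref{eq:cech}, no bar of $B_d(Y)$ contains $[h,6h]$.

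If the bottleneck distance were less than $h/2$, the long bar of $B_d(X)$ would be matched to a bar containing $[h,(\tau-h)/2]\supset[h,6h]$. This is impossible.
\end{proof}

\begin{theorem}\label{ThmFailure}
Suppose that a $d$-flat $H$ with $A(H)<\theta$ is parallel to a tangent space of $M$. Then there is $c>0$ such that, for all small $\delta$, there is a set $\Omega_\delta\subset[0,1)^m$ of measure at least $c$ with the following property. For offsets in $\Omega_\delta$, with high probability,
\[
\mathcal E_d\ge c\sqrt\delta .
\]
If $\theta>\kappa(m,d)$, then every $M$ has a rotated copy to which this applies.
\end{theorem}

\begin{proof}
Write $H=b+T_pM$, and parametrize it by $x(y)=b+Vy$. For $0<t<1/2$ and $z\in\Z^m$, consider the set
\[
\{y:|x_i(y)-z_i|\le\tfrac12+2t\ \text{ whenever }v_i\ne0\}.
\]
It has diameter at most $3\sqrt m$. Up to a null set, it is covered by the section of one lattice cube and by two slabs of width $2t/|v_i|$ for each nonzero row. Therefore
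\begin{equation}\label{eq:enlarged}
\vol_d\bigl(H\cap(Q_z)_{2t}\bigr)\le A(H)+K_1t,
\end{equation}
where $K_1$ depends only on $H$. Fix $t$ and $\eta>0$ such that $A(H)+K_1t<\theta-\eta$.

Let $\Omega_\delta$ consist of the offsets $\omega$ for which $p/\delta-\omega-b$ is within distance $t$ of some $z_0\in\Z^m$. Its measure is the volume of a ball of radius $t$ in $\R^m$. For such an offset, the map $x\mapsto x/\delta-\omega-z_0$ takes grid cubes to lattice cubes and takes $p$ to within $t$ of $b$.

Near $p$, the manifold is a graph $\{p+y+f(y):y\in T_pM\}$, where $f$ takes normal values, $|f(y)|\le K_2|y|^2$ and $Df(0)=0$. Put $\varepsilon=\sqrt{t/K_2}$. After rescaling, the part of $M$ within $\varepsilon\sqrt\delta$ of $p$ lies within $2t$ of $H$. Its orthogonal projection to $H$ is injective, with Jacobian $1-o(1)$. By \eqref{eq:enlarged}, for small $\delta$, every grid cube contained in the ball of radius $\varepsilon\sqrt\delta$ about $p$ has
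\[
w(C)\le(1+o(1))(A(H)+K_1t)\le\theta-\eta .
\]
By Lemma~\ref{LemCounts}, with high probability all these cubes are discarded, and no point of $\Xc$ is within $\varepsilon\sqrt\delta/2$ of $p$. Lemma~\ref{LemHole} with $h=\varepsilon\sqrt\delta/12$ gives the bound; its other hypotheses follow from Lemma~\ref{LemCounts}.

If $\theta>\kappa(m,d)$, choose $H$ with $A(H)<\theta$, and rotate $M$ so that one tangent space becomes parallel to $H$.
\end{proof}

\section{Examples}\label{Examples}

\subsection{\bf Curves and surfaces}

Table~\ref{tab:values} lists the critical thresholds in dimensions up to four. For instance, suppose that a surface in $\R^3$ is sampled with $\rho$ points per unit area. Then the admissible values of $k$ end at $\mu+\rho\delta^2/\sqrt2$, to first order in $N$, although every plane through the center of a cube cuts an area of at least $\delta^2$ from it.

\begin{table}[h]
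\centering
\begin{tabular}{cccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$\\
\midrule
$m=2$ & $1/\sqrt2$ & & \\
$m=3$ & $1/\sqrt3$ & $1/\sqrt2$ & \\
$m=4$ & $1/2$ & $1/2$ & $1/\sqrt2$\\
\bottomrule
\end{tabular}
\medskip
\caption{The critical thresholds $\kappa(m,d)$ for $m\le4$.}\label{tab:values}
\end{table}

\subsection{\bf Comparison with the earlier stability theorem}

Let $M$ be a circle in the plane, as in the first experiment of \cite{COPY}, and let $0<\theta<1/\sqrt2$. Choose a point where the tangent has irrational slope. Every line of this slope is dense modulo $\Z^2$, so it cuts from some lattice square a chord whose length lies in $(\theta/3,2\theta/3)$. Any sequence of rescalings of $M$ at this point, as in Lemma~\ref{LemBlowup}, has a subsequence converging in $C^1$ to such a line. Hence, for all small $\delta$ and all offsets, some square has weight in $(\theta/3,2\theta/3)$.

By Lemma~\ref{LemCounts} with $\eta=\theta/3$, with high probability this square contains a shape point and is discarded. It is an \emph{out-shape cube} in the terminology of \cite{COPY}. The event on which the stability theorem of that paper rests thus has probability tending to $0$. Theorem~\ref{ThmStability} shows that the error is nevertheless $O(\delta)$.

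\subsection{\bf Arbitrarily placed noise}\label{Arbitrary}

Large thresholds are needed when the noise is not homogeneous. Call a finite set \emph{$a$-bounded} if it has at most $aN$ points in each grid cube.

\begin{proposition}\label{PropArbitrary}
Assume that $N/\log(1/\delta)\to\infty$.
\begin{enumerate}
\item Let $0\le a<\theta<\kappa(m,d)$ and $k=\lceil\theta N\rceil$. With high probability, $\mathcal E_n\le L\delta$ for all $n$ and all $a$-bounded sets $\Xn$.
\item Let $a>\kappa(m,d)$, and choose the position of $M$ and the offsets as in Theorem~\ref{ThmFailure} with $\theta=a$. There is $c>0$ such that, with high probability, for every $k\ge1$ some $a$-bounded set $\Xn$ gives $\max\{\mathcal E_0,\mathcal E_d\}\ge c\sqrt\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), apply the proof of Theorem~\ref{ThmStability} with $\lambda=0$. A cube that is kept without noise is still kept with noise. A cube that misses $M$ has at most $aN<k$ points. So the three bounds at the end of that proof remain valid.

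For (2), suppose first that $k>aN$, and take no noise. The output is contained in the output for the threshold $\lceil aN\rceil$, so it has the hole found in the proof of Theorem~\ref{ThmFailure}.

If $k\le aN$, put $k$ noise points in one cube at distance at least $1$ from $M$. If no other cube is kept, then $B_d(\Xc)$ is empty, and Lemma~\ref{LemHole} with $Y=\varnothing$ bounds $\mathcal E_d$ below by a constant. Otherwise, $B_0(\Xc)$ has a finite bar of length at least $1/4$. The finite bars of $B_0(\Xs)$ have length at most $\delta$, because $(\Xs)_\delta$ contains $M$ and is therefore connected. Thus $\mathcal E_0\ge1/8$ for small $\delta$.
\end{proof}

\section{Application to Closed Hypersurfaces}\label{Hypersurfaces}

Let $d=m-1$, which includes plane curves and surfaces in $\R^3$. A closed hypersurface has tangent hyperplanes in all directions, so no rotation can avoid the extremal flat \eqref{eq:extremal}. A point of $M$ is \emph{flat} if the second fundamental form is zero there. Circles, ellipsoids and round tori have no flat points.

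\begin{theorem}\label{ThmHyper}
Let $M$ be a hypersurface in $\R^m$, $m\ge2$, and let the data be as in Section~\ref{Model}. The following bounds hold with high probability, with constants $c,L>0$ that depend only on $M$ and $\theta$.
\begin{enumerate}
\item If $0<\theta<1/\sqrt2$, then $\mathcal E_n\le L\delta$ for all $n$, at every offset.
\item If $1/\sqrt2<\theta<1$, then $\mathcal E_d\ge c\sqrt\delta$ at a set of offsets of measure at least $c$. If $M$ has no flat point, then also $\mathcal E_n\le L\sqrt\delta$ for all $n$, at every offset.
\item If $\theta>1$, then $\mathcal E_d\ge c$ at every offset.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{ThmKappa}, $\kappa(m,m-1)=1/\sqrt2$, so (1) is Theorem~\ref{ThmStability}. Every unit vector $\nu$ is normal to $M$ at a maximum point of $\ip{x}{\nu}$. Theorem~\ref{ThmFailure} therefore gives the lower bound in (2).

For (3), take a point $p$ where the normal is the last coordinate vector, and put $\eta=(\theta-1)/2$. In a fixed ball about $p$, the hypersurface is a graph over the first $m-1$ coordinates, with area element at most $1+\eta=\theta-\eta$. Every cube in this ball has weight at most $\theta-\eta$. Lemmas~\ref{LemCounts} and~\ref{LemHole} now apply, with $h$ independent of $\delta$.

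It remains to prove the upper bound in (2). Fix $\theta<\theta'<1$. As in the proof of Theorem~\ref{ThmStability}, it suffices to show that every point of $M$ is within $O(\sqrt\delta)$ of the center of a cube of weight greater than $\theta'$, uniformly in the offset. If not, there are grids with $\delta_j\to0$ and points $p_j\to p$ with no such center within $j\sqrt{\delta_j}$ of $p_j$.

Let $\nu$ be a unit normal at $p$. Take a chart $\psi$ with $\psi(0)=p$, write $p_j=\psi(q_j)$, and put $f=\ip{\psi}{\nu}$. Since $p$ is not flat, there are a unit vector $u$ and $c_1>0$ such that $|\partial_u^2f|\ge2c_1$ near $0$. With $t_j=\sqrt{\delta_j/c_1}$, we obtain for large $j$
\[
|f(q_j+t_ju)+f(q_j-t_ju)-2f(q_j)|\ge2\delta_j .
\]
So the values of $f$ on the segment from $q_j-t_ju$ to $q_j+t_ju$ fill a closed interval of length at least $\delta_j$. The values of $\ip{\cdot}{\nu}$ at the cube centers include a two-sided arithmetic progression with positive step at most $\delta_j$. Hence there is a point $p_j'\in M$, within $O(\sqrt{\delta_j})$ of $p_j$, at which $\ip{\cdot}{\nu}$ has the same value as at some cube center.

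Let $o_j$ be the center of the cube containing $p_j'$, and pass to a subsequence along which $b_j=(p_j'-o_j)/\delta_j$ converges to some $b$. Each hyperplane $b_j+\nu^\perp$ contains a point of $\Z^m$. Thus $H=b+\nu^\perp$ passes arbitrarily close to lattice points. The volume of a section of the cube is continuous under small translations away from the center, so Proposition~\ref{PropVaaler} gives $A(H)\ge1>\theta'$. Lemma~\ref{LemBlowup} then provides, for infinitely many $j$, a cube of weight greater than $\theta'$ within $O(\delta_j)$ of $p_j'$. It lies within $O(\sqrt{\delta_j})$ of $p_j$, which is a contradiction.
\end{proof}

\section{Conclusion}\label{Conclusion}

For a densely sampled shape, the range of thresholds in which RCLA has error $O(\delta)$ in every position ends at a constant $\kappa(m,d)$ that depends only on the two dimensions. The same constant is the limit on the amount of arbitrary noise per cube that RCLA can remove at this accuracy. We have shown that $\kappa(m,d)=2^{-(m-d)/2}$ for $d\ge m/2$ and that $\kappa(m,1)=1/\sqrt m$. For hypersurfaces, the first holes open where the shape runs parallel to a diagonal hyperplane $x_i=\pm x_j$, halfway between two layers of cube centers.

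In all these cases $\kappa(m,d)=1/W(m,d)$, the reciprocal of the largest $d$-dimensional section of the unit cube. We expect this formula to hold also for $1<d<m/2$, but we have not proved it. The first such case is that of surfaces in $\R^5$, where Theorem~\ref{ThmKappa} gives $1/\sqrt8\le\kappa(5,2)\le1/\sqrt6$.

\end{document}
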